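\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\e{\varepsilon}
\def\w{\widehat}
\def\G{\Gamma}
\def\oG{\overline{\Gamma}}
\def\T{{\mathbb T}}
\def\Z{{\mathbb Z}}
\def\E{{\bf E}}
\def\Ind{{\mathbb I}}
\def\X{{\cal X}}
\def\Re{{\rm Re\,}}
\def\RL{R^{\rm lin}}

\title{On the limits of linear and nonlinear prediction\\ for band-limited and high-frequency time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pathwise prediction of a geometrically weighted sum over future times is considered for discrete time processes with spectrum in a given set. The process, an additive noise of size $\nu>0$, and the error are all measured in $\ell_r$. For finite unions of bands, it is shown that the best linear predictors have worst-case error of exact order $\nu^\sigma(\log1/\nu)^{|1/2-1/r|}$, where $\sigma$ is a harmonic measure of the spectral gap. Nonlinear predictors remove the logarithm if $r<2$ and cannot reduce it if $r>2$. For open spectral sets and $1\le r<2$, the best power of $\nu$ is given by the measure of the set for nonlinear predictors, and by the measure of its closure for linear ones. For each $\e>0$, a class of processes is constructed such that, for every finite $r\ne2$, the best nonlinear error is $O(\nu^{1-\e})$, whereas the best linear error does not tend to zero.
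\\ {\bf Key words}: prediction, band-limited processes, robustness, lower bounds, nonlinear filters, Fourier multipliers.
\end{abstract}

\section{Introduction}
We study how accurately a process with a degenerate spectrum can be predicted from one noisy path. Dokuchaev (2012a) showed that certain convolution sums over the future of a band-limited or high-frequency process can be approximated, in $\ell_2$ and in $\ell_\infty$, by convolution sums over its past. He bounded from above the error caused by a small noise, and pointed out that his predictors are not robust. Further linear predictors were given in Dokuchaev (2012b, 2023). These results leave two questions. How much of the sensitivity to noise is unavoidable? Is anything lost by using linear predictors?

The first of these papers defines predictability for the whole scale $\ell_r$, $1\le r\le\infty$, and we consider both questions on this scale. Two facts are classical. For $r=2$, the two-constants theorem shows that the best error is a power of the noise level; see Baratchart {\it et al} (1996) for the related extremal problems. For $r=\infty$, linear methods are optimal, by a principle of optimal recovery that goes back to Smolyak; see Micchelli and Rivlin (1977).

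We find the exact order of the best linear and nonlinear errors for band-limited and high-frequency processes, for every $r$. For $r<2$ these orders are different. For general open spectral sets the difference can be much larger. If $r\ne2$, then a linear predictor cannot use a nowhere dense gap in the spectrum, however large its measure. If $r<2$, then a nonlinear predictor uses every measurable gap as efficiently as in $\ell_2$, up to a constant. We also show that $r=2$ and $r=\infty$ are the only cases where linear predictors have optimal order for all spectral sets. We are not aware of earlier results of this kind.

The proofs combine ideas from two areas. The lower bounds use an argument of Lebedev and Olevskii (1994, 2006) on Fourier multipliers, and standard estimates for oscillating symbols (Brenner {\it et al} (1975)). Szehr and Zarouf (2021) used similar estimates for a related extremal problem in the Wiener algebra. The nonlinear predictor uses methods of online learning, for which the closest work known to us is Gerchinovitz (2013). Further credits are given with the lemmas.

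\section{Definitions}
Let $\T$ be the unit circle, with normalized Lebesgue measure $m$. We write $\|\cdot\|_r$ for the norm of the space $\ell_r$ of complex two-sided sequences, and $r'$ for the conjugate exponent. A sequence and its transform are denoted by the same letter:
\[
X(w)=\sum_{t\in\Z}x(t)w^t,\qquad w=e^{i\omega}\in\T .
\]
This is the Z-transform at $z=1/w$. Thus bounded causal transfer functions form the Hardy space $H^\infty$ of the unit disc (Duren (1970)). The norm of the operator $x\mapsto g*x$ on $\ell_r$ is denoted by $\|g\|_{r\to r}$.

Throughout, $\G\subset\T$ is a measurable set with $0<m(\G)<1$, and
\[
\X_r(\G)=\{x\in\ell_r\cap\ell_2:\ X=0\ \hbox{a.e. outside }\G\}.
\]
For $\Omega\in(0,\pi)$, the arcs $\G_L=\{|\omega|<\Omega\}$ and $\G_H=\{\Omega<|\omega|\le\pi\}$ give the band-limited and the high-frequency processes.

Let $\lambda\in(-1,1)$ be fixed. The process to be predicted is
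\begin{equation}\label{target}
y(t)=\sum_{s=1}^\infty\lambda^{s-1}x(t+s)=(k*x)(t),\qquad K(w)=\frac1{w-\lambda}.
\end{equation}
We set $\kappa=\|k\|_1=1/(1-|\lambda|)$. The case $\lambda=0$ is one-step prediction.

\begin{definition}
A predictor is any rule that assigns to $u\in\ell_r$ a sequence $\w y$ such that $\w y(t)$ depends only on $t$ and on $u(s)$, $s\le t$. It is linear if $\w y(t)=\sum_{s\ge0}h_t(s)u(t-s)$ with $h_t\in\ell_{r'}$. Time invariance is not required.
\end{definition}

\begin{definition}
Let $\nu>0$. A pair $(x,\eta)$ is admissible if $x\in\X_r(\G)$, $\|x\|_r\le1$, and $\|\eta\|_r\le\nu$. The error of a predictor is the supremum of $\|y-\w y\|_r$ over admissible pairs, where $\w y$ is computed from $u=x+\eta$. We denote by $R_r(\nu)$ the infimum of the errors of all predictors, and by $\RL_r(\nu)$ the infimum over linear predictors.
\end{definition}

The zero predictor gives $R_r\le\RL_r\le\kappa$.

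The class ${\cal K}_0$ of Dokuchaev (2012a) consists of the kernels with Z-transform $(z+b)/(z+a)$, where $a,b$ are real and $|a|>1$. Such a kernel produces the output $(b/a)x+(a-b)a^{-2}y$, with $\lambda=-1/a$. Since $\|u-x\|_r\le\nu$, its best errors differ from $|a-b|a^{-2}R_r$ and $|a-b|a^{-2}\RL_r$ by at most $|b/a|\nu$. Hence the rates below hold for every kernel of ${\cal K}_0$ with $a\ne b$.

Let $\mu$ be the harmonic measure at $\lambda$, and let $\sigma(\G)$ be the harmonic measure of the gap:
\[
d\mu=\frac{1-\lambda^2}{|w-\lambda|^2}\,dm,\qquad \sigma(\G)=1-\mu(\G).
\]
In particular,
\[
\sigma(\G_H)=1-\sigma(\G_L)=\frac2\pi\arctan\Bigl(\frac{1+\lambda}{1-\lambda}\tan\frac\Omega2\Bigr).
\]
We write $\sigma=\sigma(\G)$ and $L=\log(1/\nu)$. Asymptotic statements refer to $\nu\to0$. The positive constants $c,C$, and those implied by $\asymp$, do not depend on $\nu$.

\section{The main results}
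\subsection{Band-limited and high-frequency processes}
\begin{theorem}\label{T1}
Let $\G$ be a finite union of arcs, for instance $\G_L$ or $\G_H$, and let $1\le r\le\infty$. Then
\[
\RL_r(\nu)\asymp\nu^\sigma L^{|1/2-1/r|},\qquad
R_r(\nu)\asymp\begin{cases}\nu^\sigma,&1\le r\le2,\\ \nu^\sigma L^{1/2-1/r},&2\le r\le\infty.\end{cases}
\]
\end{theorem}
For example, the best one-step error for band-limited processes bounded by 1, under a noise bounded by $\nu$, has order $\nu^{1-\Omega/\pi}\sqrt{\log(1/\nu)}$.

\subsection{Processes with a general spectrum}
\begin{theorem}\label{T2}
Let $\G$ be measurable.
\begin{itemize}
\item[(i)] If $1\le r\le2$, then $R_r(\nu)\le C\nu^\sigma$ for $0<\nu\le1$, where $C$ depends on $r$ and $\lambda$ only.
\item[(ii)] $R_2(\nu)\asymp\RL_2(\nu)\asymp\nu^\sigma$, and $R_\infty(\nu)=\RL_\infty(\nu)$.
\end{itemize}
\end{theorem}
Statement (ii) consists of the two classical facts mentioned in the introduction. It is included for comparison.

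\begin{theorem}\label{T3}
Let $\G$ be open, with component arcs $I_j$ and closure $\oG$.
\begin{itemize}
\item[(i)] If $1\le r\le\infty$ and $r\ne2$, then
\[
\RL_r(\nu)=\nu^{\sigma(\oG)+o(1)}.
\]
If, in addition, $\G$ is dense in $\T$, then $\RL_r(\nu)\ge1$ for all $\nu>0$.
\item[(ii)] If $1\le r\le2$, then
\[
R_r(\nu)=\nu^{\sigma(\G)+o(1)}.
\]
The same holds for $2<r<\infty$, provided that $\sum_jm(I_j)^\alpha<\infty$ for some $\alpha\in(0,2/r)$.
\item[(iii)] The threshold $2/r$ cannot be increased. For each $r\in(2,\infty)$, there are open sets $\G$ of arbitrarily small measure such that $\sum_jm(I_j)^\alpha<\infty$ for all $\alpha>2/r$, and $R_r(\nu)\ge1$ for all $\nu>0$.
\end{itemize}
\end{theorem}

\section{On a model where linear predictors fail}
\begin{corollary}\label{C1}
Let $\e\in(0,1)$ and $\Omega\in(0,\pi)$. There are open sets $\G_1\subset\T$ and $\G_2\subset\G_L$ such that the following holds for every $r\in[1,\infty)$ with $r\neq 2$.
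\begin{itemize}
\item[(i)] For $\G_1$, we have $R_r(\nu)=O(\nu^{1-\e})$, whereas $\RL_r(\nu)\ge1$ for all $\nu>0$.
\item[(ii)] For $\G_2$, we have $R_r(\nu)=O(\nu^{1-\e})$, whereas $\RL_r(\nu)=\nu^{\sigma(\G_L)+o(1)}$.
\end{itemize}
Consequently, $\RL_r=O(R_r)$ holds for all $\G$ if and only if $r=2$ or $r=\infty$.
\end{corollary}

For one-step prediction, $\kappa=1$. In case (i), therefore, no linear predictor has a smaller error than the forecast $\w y\equiv0$, however weak the noise is. A nonlinear predictor has an error of nearly the same order as the noise. Case (ii) shows that the loss can be a power of $\nu$ even for a class of band-limited processes.

\section{Proofs}
We assume that $L\ge1$, except where a statement covers other values of $\nu$. Derivatives of functions on $\T$ are taken in $\omega$. For a real $\psi\in L_\infty(\T)$, let
\[
\Theta_\psi(w)=\int_\T\frac{\zeta+w}{\zeta-w}\,\psi(\zeta)\,dm(\zeta).
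\]
Then $\Re\Theta_\psi=\psi$ a.e. on $\T$, and $\Re\Theta_\psi(\lambda)=\int\psi\,d\mu$. If $\psi$ is smooth, then $\Theta_\psi$ is smooth on $\T$. For the indicator $\psi=\Ind_\G$, we write simply $\Theta$. On $\T$ we have $\Theta=\Ind_\G+i\varphi$, where $\varphi$ is the conjugate function of $\Ind_\G$.

H\"older's inequality with the weight $1+|t|/N$ gives, for Lipschitz $G$,
\begin{equation}\label{holder}
\|g\|_p\le CN^{1/p-1/2}\bigl(\|G\|_{L_2}+N^{-1}\|G'\|_{L_2}\bigr),\qquad 1\le p\le2,\quad N\ge1.
\end{equation}

Suppose that $u=x+\eta$ vanishes for $t\le0$. Then the pairs $\pm(x,\eta)$ receive the same forecast at time $0$. If they are admissible, it follows that
\begin{equation}\label{two}
R_r(\nu)\ge|y(0)|.
\end{equation}
If $U=wW$ with $W\in H^\infty$, then $u$ does vanish for $t\le0$, and (\ref{target}) gives
\begin{equation}\label{eval}
y(0)=W(\lambda)-(k*\eta)(0).
\end{equation}

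\subsection{Construction of the predictors}
In this subsection, $q=\min(2,r')$.

For $r<2$, the first lemma uses the weighted majority method of Littlestone and Warmuth (1994). The heavy-tailed prior, and the comparison with its translate, follow Dalalyan and Tsybakov (2008) and Gerchinovitz (2013). The scales are combined as in Lepskii (1990); see also Doron-Arad {\it et al} (2026) for bounds obtained by counting mistakes at all scales. For $r\ge2$, we use a projection argument of the kind familiar from $p$-norm adaptive filters (Kivinen {\it et al} (2006)).

\begin{lemma}\label{Lon}
Let $1\le r<\infty$. Let $a_t$, $t\in\Z$, be known vectors, with a common countable set of coordinates, such that $\|a_t\|_q\le1$. Let $v(t)=\sum_na_t(n)\theta_n$ for an unknown $\theta\in\ell_r$. If $r<2$, assume that $v(t)\to0$ as $t\to-\infty$. There is a rule that computes $\w v(t)$ from $v(s)$, $s<t$, such that
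\[
\|v-\w v\|_r\le C_r\|\theta\|_r,
\]
where $C_r$ depends on $r$ only.
\end{lemma}

{\it Proof of Lemma \ref{Lon}}. Let $r\ge2$. Let $\theta^t$ be the vector of least $\ell_r$-norm that reproduces $v(s)$ for all $s<t$, and let $\w v(t)=\sum_na_t(n)\theta^t_n$. Then $\|\theta^t\|_r\le\|\theta\|_r$ and $|v(t)-\w v(t)|\le\|\theta^{t+1}-\theta^t\|_r$. Clarkson's inequality states that
\[
\Bigl\|\frac{\theta^{t+1}+\theta^t}2\Bigr\|_r^r+\Bigl\|\frac{\theta^{t+1}-\theta^t}2\Bigr\|_r^r\le\frac{\|\theta^{t+1}\|_r^r+\|\theta^t\|_r^r}2 .
\]
The first term is at least $\|\theta^t\|_r^r$, by minimality. Hence
\[
|v(t)-\w v(t)|^r\le2^{r-1}\bigl(\|\theta^{t+1}\|_r^r-\|\theta^t\|_r^r\bigr),
\]
and the sum over $t$ telescopes.

Let $r<2$, so that $q=2$. By separating real and imaginary parts, we may assume that all quantities are real.

{\it Step 1: a rule for one scale $\delta>0$.} Let $P$ be the law of independent variables $\xi_n$ with the density $(2/\pi)(1+\xi^2)^{-2}$. They have mean 0 and variance 1. The variables $Z_t=\delta\sum_na_t(n)\xi_n$ are symmetric, with variance at most $\delta^2$.

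The rule keeps a positive weight $W(\xi)$, initially equal to 1. Its forecast $\w v_\delta(t)$ is the midpoint of the interval of medians of $Z_t$ under the measure $W\,dP$. We call $t$ a mistake if $|v(t)-\w v_\delta(t)|>4\delta$. After a mistake, $W$ is halved on the event $\{|Z_t-v(t)|>4\delta\}$. At other times $W$ is not changed. The forecast is 0 until the first mistake, and $v(t)\to0$ as $t\to-\infty$, so the recursion is well defined.

{\it Step 2: the number of mistakes.} Let us show that this number $M(\delta)$ satisfies
\begin{equation}\label{mist}
M(\delta)\le10\sum_n\log(1+\theta_n^2/\delta^2).
\end{equation}
At a mistake, $W$ is halved on an event that carries at least half of the mass of $W\,dP$. After $M$ mistakes, therefore, $\E_PW\le(3/4)^M$.

Let $\theta'$ be a truncation of $\theta$ to finitely many coordinates, with $\|\theta-\theta'\|_2\le\delta$. Let $P'$ be the translate of $P$ by $\theta'/\delta$. Then $\E_{P'}(Z_t-v(t))^2\le2\delta^2$, so each halving event has $P'$-probability at most $1/8$. By Jensen's inequality,
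\[
\log\E_PW\ge\E_{P'}\log W-\E_{P'}\log\frac{dP'}{dP}\ge-\frac{M\log2}8-\E_{P'}\log\frac{dP'}{dP}.
\]
A coordinate translated by $s$ contributes to the last expectation the amount
\[
2\,\E_P\log\frac{1+(\xi_n+s)^2}{1+\xi_n^2}\le2\,\E_P\log\frac{1+\xi_n^2+s^2}{1+\xi_n^2}\le2\log(1+s^2).
\]
Here we averaged over $\pm\xi_n$ and used the concavity of the logarithm. Since $\log(4/3)-(\log2)/8>1/5$, we obtain (\ref{mist}).

{\it Step 3: all scales.} Run the rule for every $\delta=2^j$, $j\in\Z$, and let
\[
J_j(t)=\bigcap_{i\ge j}\bigl[\w v_{2^i}(t)-4\cdot2^i,\ \w v_{2^i}(t)+4\cdot2^i\bigr].
\]
These compact intervals are nested. They contain $v(t)$ for large $j$, because there are no mistakes when $4\delta\ge\|\theta\|_2$. Let $\w v(t)$ be the midpoint of the intersection of all nonempty $J_j(t)$.

Suppose that $8\cdot2^j<|v(t)-\w v(t)|\le16\cdot2^j$. Then $v(t)\notin J_j(t)$, so $t$ is a mistake at some scale $2^i\ge2^j$. Consequently,
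\[
\|v-\w v\|_r^r\le16^r\sum_{i\in\Z}2^{ir}M(2^i)\le10\cdot16^r\sum_n\sum_{i\in\Z}2^{ir}\log(1+4^{-i}\theta_n^2).
\]
Splitting the inner sum at $2^i=|\theta_n|$ and using $0<r<2$, we see that it is at most $C|\theta_n|^r$. $\Box$

\begin{lemma}\label{Lup}
Let $F\in H^\infty$ and $F(\lambda)=1$. Let $G\in L_\infty(\T)$ be equal to $F$ a.e. on $\G$, and assume that $f,g\in\ell_q$.
\begin{itemize}
\item[(i)] $\RL_r(\nu)\le\kappa\,(\|g\|_{r\to r}+\nu\|f\|_{r\to r}+\nu)$.
\item[(ii)] If $r<\infty$, then $R_r(\nu)\le C(\|g\|_q+\nu\|f\|_q+\nu)$, where $C$ depends on $r$ and $\lambda$ only.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{Lup}}. As in Dokuchaev (2012a), we cancel the pole of $K$ and set $H=(1-F)K\in H^\infty$. Then $h=k-k*f\in\ell_q$. Let $v=f*u$. All the convolutions converge absolutely, and
\[
y-h*u=k*v-k*\eta,\qquad v=g*x+f*\eta .
\]
This gives (i).

To prove (ii), we predict the term $k*v$ as well. The value $v(t)$ is known at time $t$, since $f$ is causal. Let $A=\|g\|_q+\nu\|f\|_q$. Then $v/A$ has the form required in Lemma \ref{Lon}, with
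\[
\theta=(x,\eta/\nu),\qquad a_t=A^{-1}\bigl(g(t-\cdot),\ \nu f(t-\cdot)\bigr),\qquad\|\theta\|_r\le2 .
\]
If $r<2$, then $v\in\ell_2$, so $v(t)\to0$ as $t\to-\infty$. For each $s\ge1$, apply that lemma separately to the $s$ residue classes modulo $s$. This gives forecasts $\w v_s(t)$ that are available at time $t-s$ and satisfy $\|v-\w v_s\|_r\le2C_rAs^{1/r}$. Define
\begin{equation}\label{pred}
\w y(t)=(h*u)(t)+\sum_{s\ge1}\lambda^{s-1}\w v_s(t+s).
\end{equation}
The series converges for every $u\in\ell_r$, as one sees by taking $x=0$ and $\eta=u$. For admissible pairs,
\[
\|y-\w y\|_r\le2C_rA\sum_{s\ge1}|\lambda|^{s-1}s^{1/r}+\kappa\nu .\qquad\Box
\]

\subsection{Restrictions on linear predictors}
We will use wave packets. Let $\beta$ be the convolution of $\Ind_{[0,T]}$ with a fixed nonnegative Schwartz function on the line that has integral 1 and a compactly supported Fourier transform. Then $0\le\beta\le1$, and $\int\beta/\int\beta^2\to1$ as $T\to\infty$. For $\zeta\in\T$, let
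\[
p_{N,\zeta}(t)=\beta(t/N)\zeta^{-t}.
\]
By Poisson summation, the transform of this sequence is $O(N)$ and is supported within a distance $O(1/N)$ of $\zeta$. Hence, at each Lebesgue point $\zeta$ of a function $G\in L_\infty(\T)$,
\begin{equation}\label{packet}
\frac1N\langle g*p_{N,\zeta},\,p_{N,\zeta}\rangle\to G(\zeta)\int\beta^2\quad\hbox{as }N\to\infty .
\end{equation}

The averaging in the next lemma is standard; see, e.g., Shamma and Dahleh (1991).

\begin{lemma}\label{Lav}
Let $\nu>0$, and let some linear predictor have error at most $\rho<\infty$. Then there is $H\in H^\infty$ such that
\begin{equation}\label{lti}
\|H\|_{L_\infty}\le\|h\|_{r\to r}\le\rho/\nu,\qquad\|(k-h)*x\|_r\le\rho\|x\|_r\quad\forall x\in\X_r(\G).
\end{equation}
If $\G$ is open, then $|K-H|\le\rho$ a.e. on $\G$.
\end{lemma}

{\it Proof of Lemma \ref{Lav}}. Denote the predictor by ${\cal A}$. Taking $x=0$ or $\eta=0$, we get
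\[
\|{\cal A}\eta\|_r\le(\rho/\nu)\|\eta\|_r,\qquad\|k*x-{\cal A}x\|_r\le\rho\|x\|_r .
\]
In particular, $\|h_t\|_{r'}\le\rho/\nu$. Let $(Sx)(t)=x(t-1)$. The two displayed inequalities also hold for ${\cal A}_N=N^{-1}\sum_{j=1}^NS^{-j}{\cal A}S^j$. The kernel of ${\cal A}_N$ at time $t$ is $N^{-1}\sum_{j=1}^Nh_{t+j}$, and it differs in norm from the kernel at time 0 by $O(|t|/N)$. Along a subsequence, all these kernels converge weak$^*$ to the same causal $h\in\ell_{r'}$. Thus ${\cal A}_Nu\to h*u$ pointwise for $u\in\ell_r\cap\ell_2$, and both inequalities pass to the limit by Fatou's lemma. By duality and interpolation, $\|H\|_{L_\infty}=\|h\|_{2\to2}\le\|h\|_{r\to r}$. This proves (\ref{lti}).

Let $\G$ be open and $\zeta\in\G$. Then $p=p_{N,\zeta}\in\X_r(\G)$ for large $N$. Since $|p|\le1$,
\[
|\langle(k-h)*p,\,p\rangle|\le\rho\|p\|_r\|p\|_{r'}\le\rho\|p\|_1 .
\]
By (\ref{packet}), $|K-H|\le\rho\int\beta/\int\beta^2$ a.e. on $\G$. Let $T\to\infty$. $\Box$

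\medskip
The next lemma is a form of the essential continuity of multipliers, which is due to Lebedev and Olevskii (1994, 2006). We include a proof by their method of arithmetic progressions.

\begin{lemma}\label{LLO}
Let $\G$ be open, $r\ne2$, $G\in L_\infty(\T)$, and $\|g\|_{r\to r}<\infty$. If $|G|\le\rho$ a.e. on $\G$, then $|G|\le\rho$ a.e. on $\oG$.
\end{lemma}

{\it Proof of Lemma \ref{LLO}}. By duality, we may assume that $r<2$. Suppose that the conclusion fails. After multiplying $G$ by a unimodular constant, we have $\Re G\ge\rho+2\delta$ on a set $B\subset\oG$ of positive measure, for some $\delta>0$. Replace $G$ by $G-\rho-\delta$. Now
\begin{equation}\label{signs}
\Re G\ge\delta\ \hbox{ on }B,\qquad\Re G\le-\delta\ \hbox{ a.e. on }\G .
\end{equation}
Removing a null set, we may assume that all points of $B$ are density points of $B$.

Fix $n$. For $J\subset\{1,\dots,n\}$, let $D_J$ be the set of $(\zeta,\tau)\in\T^2$ such that $\zeta\tau^j\in\G$ for $j\in J$, and $\zeta\tau^j\in B$ for the other $j\in\{1,\dots,n\}$. Every point of $D_J$ is a density point of $D_J$, so $D_J$ has positive measure if it is nonempty.

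We show by induction that every $D_J$ is nonempty. First, $B\times\{1\}\subset D_\emptyset$. Let $(\zeta_0,\tau_0)\in D_J$ and $l\notin J$. For $w\in\T$, let $\Phi(w)$ be the measure of the set of $\tau$ such that, for all $j\ne l$, the point $w\tau^{j-l}$ lies in the set prescribed for $j$. The function $\Phi$ is continuous, since the maps $\tau\mapsto\tau^{j-l}$ preserve $m$ and translation is continuous in $L_1$. It is positive at $w_0=\zeta_0\tau_0^l$, because $\tau_0$ is a density point for each of the conditions. Since $w_0\in\oG$, it is positive at some $w\in\G$. Hence $D_{J\cup\{l\}}\ne\emptyset$.

Let $n$ be a power of 2. The Rudin--Shapiro signs $\e_j=\pm1$ satisfy $|\sum_{j=1}^n\e_jw^j|\le\sqrt{2n}$ on $\T$ (Rudin (1959)). Take $J=\{j:\e_j=-1\}$. Choose $(\zeta,\tau)\in D_J$ such that $\tau$ is not a root of unity and all $\zeta_j=\zeta\tau^j$ are Lebesgue points of $G$ at which (\ref{signs}) holds. Then
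\[
\Re\sum_j\e_jG(\zeta_j)\ge n\delta .
\]
Let $x=\sum_jp_{N,\zeta_j}$ and $\widetilde x=\sum_j\e_jp_{N,\zeta_j}$, with $T=1$. Different packets have disjoint spectra for large $N$, so (\ref{packet}) gives
\[
N^{-1}\langle g*x,\widetilde x\rangle\to\sum_j\e_jG(\zeta_j)\int\beta^2 .
\]
On the other hand, $\|\widetilde x\|_{r'}\le C\sqrt n\,N^{1/r'}$. Let $\Delta_n(w)=\sum_{j=1}^nw^j$. Since the powers of $\tau$ are equidistributed, $N^{-1}\|x\|_r^r\to\|\Delta_n\|_{L_r}^r\int\beta^r$. It follows that $n\delta\le C\sqrt n\,\|\Delta_n\|_{L_r}$, with $C$ independent of $n$. This is impossible for large $n$, because $\|\Delta_n\|_{L_r}=o(\sqrt n)$ for $r<2$. $\Box$

\subsection{Finite unions of arcs}
Let $\G$ be a finite union of arcs. We may assume that their closures are disjoint. Let $e^{i\omega_j}$ be the endpoints. Then
\[
\varphi(\omega)=\frac1\pi\sum_j\pm\log\Bigl|\sin\frac{\omega-\omega_j}2\Bigr| ,
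\]
and $\varphi''$ is a rational function of $e^{i\omega}$ with a double pole at each endpoint. Let $\Sigma$ be the finite set of its zeros and poles on $\T$, and let $d$ denote the distance to $\Sigma$. We have $|\varphi'|\le C/d$, and $|\varphi''|\ge cd^{\,l}$ for some integer $l\ge2$. Set
\[
Q(w)=\prod_{\zeta\in\Sigma}\Bigl(\frac{w-\zeta}{\lambda-\zeta}\Bigr)^l .
\]
Then $Q(\lambda)=1$, and $|Q|+d|Q'|\le Cd^{\,l}$ on $\T$.

\begin{lemma}\label{Lch}
Let $G=Qe^{\pm iL\varphi}\Ind_E$, where $E=\G$ or $E=\T\setminus\G$. Then $G$ is Lipschitz, $|G|+L^{-1}|G'|\le C$, and
\[
\|g\|_p\le CL^{1/p-1/2},\qquad\|g\|_{p\to p}\le CL^{|1/2-1/p|},\qquad1\le p\le\infty .
\]
\end{lemma}

{\it Proof of Lemma \ref{Lch}}. The statements about $G$ follow from the bounds for $Q$ and $\varphi'$. Then (\ref{holder}) with $N=L$ gives the bound for $\|g\|_p$ when $p\le2$.

Van der Corput's lemma (Stein (1993), Ch.~VIII) states that
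\[
\Bigl|\int_IAe^{i\Phi}d\omega\Bigr|\le C\Lambda^{-1/2}\Bigl(\sup_I|A|+\int_I|A'|\,d\omega\Bigr)
\]
if $A$ and $\Phi$ are smooth, $\Phi$ is real, and $|\Phi''|\ge\Lambda$ on the interval $I$. Apply it with $A=Q$ and $\Phi=\pm L\varphi-t\omega$. The part of $E$ where $2^{-j-1}<d\le2^{-j}$ consists of a bounded number of intervals. It contributes at most $C(L2^{-jl})^{-1/2}2^{-jl}$ to $|g(t)|$. Summing over $j$, we get $\|g\|_\infty\le CL^{-1/2}$. Interpolation with $p=2$ covers $p>2$.

Finally, the operator norm is at most $\|g\|_1\le CL^{1/2}$ for $p=1,\infty$, and at most $C$ for $p=2$. The Riesz--Thorin theorem gives the remaining cases. $\Box$

\medskip
{\it Proof of Theorem \ref{T1}}. Let $F=Q\exp(-L(\Theta-\Theta(\lambda)))$ and $G=F\Ind_\G$. Up to unimodular constants, $\nu^{-\sigma}G$ and $\nu^{1-\sigma}(F-G)$ are functions from Lemma \ref{Lch}. Lemma \ref{Lup}(i) gives $R_r\le\RL_r\le C\nu^\sigma L^{|1/2-1/r|}$ for all $r$. Lemma \ref{Lup}(ii) gives $R_r\le C\nu^\sigma$ for $r\le2$.

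For the lower bounds, let $U_0=\nu wQ^2e^{L\Theta}$. Let $x_0$ and $\eta_0$ have the transforms
\[
U_0\Ind_\G=wQ^2e^{iL\varphi}\Ind_\G\quad\hbox{and}\quad U_0\Ind_{\T\setminus\G}=\nu wQ^2e^{iL\varphi}\Ind_{\T\setminus\G},
\]
and let $y_0=k*x_0$. Since $wQ$ is a fixed polynomial, $x_0$ and $\eta_0/\nu$ satisfy the estimates of Lemma \ref{Lch}. The sum $u_0=x_0+\eta_0$ vanishes for $t\le0$. By (\ref{eval}), for small $\nu$,
\begin{equation}\label{y0}
|y_0(0)|\ge\nu^\sigma-C\nu\ge\nu^\sigma/2 .
\end{equation}

{\it All predictors, $r\ge2$.} The pair $cL^{1/2-1/r}(x_0,\eta_0)$ is admissible for a small $c$. By (\ref{two}), $\RL_r\ge R_r\ge(c/2)\nu^\sigma L^{1/2-1/r}$.

{\it Linear predictors, $r<2$.} Let $\rho$ and $h$ be as in Lemma \ref{Lav}. Write $x_0=x_1*x_2$, where $X_1=wQ\Ind_\G$ and $X_2=Qe^{iL\varphi}\Ind_\G$. The sequence $x_1$ belongs to $\X_1(\G)$ and does not depend on $\nu$. Since $(h*u_0)(0)=0$,
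\[
y_0(0)=\bigl((k-h)*x_1*x_2\bigr)(0)-(h*\eta_0)(0).
\]
We have $\|h\|_r\le\|h\|_{r\to r}$. Hence (\ref{lti}) and Lemma \ref{Lch} give
\[
|y_0(0)|\le\rho\|x_1\|_r\|x_2\|_{r'}+(\rho/\nu)\|\eta_0\|_{r'}\le C\rho L^{1/2-1/r}.
\]
By (\ref{y0}), $\rho\ge c\nu^\sigma L^{1/r-1/2}$.

{\it All predictors, $r<2$.} Let $N=\lceil L\rceil$. For signs $\e_j=\pm1$, let
\[
(x,\eta)=cN^{-1/r}\sum_{j=1}^N\e_j\,(S^jx_0,\,S^j\eta_0).
\]
The polynomial $\sum_j\e_jw^j$ has $L_2$-norm $N^{1/2}$, and its derivative has $L_2$-norm at most $N^{3/2}$. By (\ref{holder}) and Lemma \ref{Lch}, all these pairs are admissible if $c$ is small.

Let $1\le t\le N$. A change of $\e_t$ does not affect the observations up to time $t$, but it changes $y(t)$ by $\pm2cN^{-1/r}y_0(0)$. Hence, for any predictor, the average of $|y(t)-\w y(t)|^r$ over the signs is at least $c^rN^{-1}|y_0(0)|^r$. Summing over $t$, we find signs for which $\|y-\w y\|_r\ge c\nu^\sigma/2$. $\Box$

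\subsection{General spectral sets}
{\it Proof of Theorem \ref{T2}}. For $0<\nu\le1$, let
\begin{equation}\label{F}
F=\exp\bigl(-L(\Theta-\Theta(\lambda))\bigr),\qquad G=F\Ind_\G .
\end{equation}
Then $|F|=\nu^\sigma$ on $\G$, and $|F|=\nu^{\sigma-1}$ outside $\G$. Thus $|G|\le\nu^\sigma$ and $\nu|F|\le\nu^\sigma$. Lemma \ref{Lup} gives statement (i), and also $\RL_2\le3\kappa\nu^\sigma$.

Split $U=\nu we^{L\Theta}$ into its parts on $\G$ and outside $\G$. This gives an admissible pair for $r=2$. By (\ref{two}) and (\ref{eval}), $R_2\ge\nu^\sigma-\kappa\nu$.

Let $r=\infty$. Equip $\X_\infty(\G)\times c_0$ with the norm $\max(\|x\|_\infty,\|\eta\|_\infty/\nu)$. By (\ref{two}), the functional $y(0)$ has norm at most $R_\infty$ on the subspace where $x+\eta$ vanishes for $t\le0$. Let $\Lambda$ be a Hahn--Banach extension from this subspace. For any pair, let $u_-=(x+\eta)\Ind_{\{t\le0\}}$. Then $(x,\eta-u_-)$ lies in the subspace, so
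\[
y(0)=\Lambda(x,\eta)-\Lambda(0,u_-)=\Lambda(x,\eta)+(h*u)(0)
\]
for a fixed causal $h\in\ell_1$. Hence $|y(0)-(h*u)(0)|\le R_\infty$ for admissible pairs with $\eta\in c_0$. Truncation extends this to $\eta\in\ell_\infty$, and shift invariance extends it to all times. $\Box$

\medskip
{\it Proof of Theorem \ref{T3}}. Let us prove (i). Put $s=\sigma(\oG)\in[0,1)$, and let $\rho$ and $H$ be as in Lemma \ref{Lav}. By Lemma \ref{LLO}, $|K-H|\le\rho$ a.e. on $\oG$. Elsewhere, $|K-H|\le\kappa+\rho/\nu$. The function
\[
V(w)=\frac{1-(w-\lambda)H(w)}{1-\lambda w}
\]
belongs to $H^\infty$. It satisfies $|V|=|K-H|$ on $\T$, and $V(\lambda)\ge1$. The inequality $\log|V(\lambda)|\le\int\log|V|\,d\mu$ now gives
\[
1\le\rho^{1-s}(\kappa+\rho/\nu)^s .
\]
If $\G$ is dense, then $s=0$, and $\rho\ge1$ for every $\nu>0$. The zero predictor completes this case. If $s>0$, then the inequality excludes $\rho\le\nu$ for small $\nu$. It then gives $\rho\ge(1+\kappa)^{-s}\nu^s$.

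It remains to prove the upper bound for $s>0$. Given $\e>0$, take smooth $\psi,\chi:\T\to[0,1]$ supported in $\T\setminus\oG$, with $\chi=1$ near the support of $\psi$ and $s_1=\int\psi\,d\mu\ge s-\e$. Let
\[
F=\exp\bigl(L(\Theta_\psi-\Theta_\psi(\lambda))\bigr),\qquad G=(1-\chi)F .
\]
Then $G=F$ on $\G$, and $|F|=\nu^{s_1-\psi}$. The functions $G$ and $\nu F$ are bounded by $\nu^{s_1}$, and their derivatives by $CL\nu^{s_1}$. By (\ref{holder}) with $p=1$ and Lemma \ref{Lup}(i), $\RL_r\le C\sqrt L\,\nu^{s-\e}$.

Let us prove (ii). Given $0<\e<1-\sigma$, take $\psi,\chi$ as above, but supported in $\G$ and with $\int\psi\,d\mu\ge\mu(\G)-\e$. Let $U=\nu we^{L\Theta_\psi}$, and let $x$ and $\eta$ have the transforms $\chi U$ and $(1-\chi)U$. By (\ref{holder}), $\|x\|_1+\|\eta\|_1/\nu\le C\sqrt L$. By (\ref{eval}), $|y(0)|\ge\nu^{\sigma+\e}-\kappa\nu$. After rescaling, (\ref{two}) gives $R_r\ge cL^{-1/2}\nu^{\sigma+\e}$ for all $r$ and small $\nu$.

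For $r\le2$, the upper bound is Theorem \ref{T2}(i). Let $2<r<\infty$, and put $\gamma=(1-\alpha)/2$, so that $1/r'-1/2<\gamma<1/2$. For $G\in L_2(\T)$, let
\[
[G]^2=\int_{-\pi}^\pi\frac{\|G(e^{i\tau}\cdot)-G\|_{L_2}^2}{|\tau|^{1+2\gamma}}\,d\tau\asymp\sum_t|t|^{2\gamma}|g(t)|^2 .
\]
By H\"older's inequality, $\|g\|_{r'}\le C(\|G\|_{L_2}+[G])$. Further,
\[
[\Ind_\G]^2\le C\sum_j\int_0^\pi\frac{\min(m(I_j),\tau)}{\tau^{1+2\gamma}}\,d\tau\le C\sum_jm(I_j)^\alpha<\infty .
\]
Conjugation does not increase the moduli of the coefficients, so $[\varphi]<\infty$. Since $\varphi$ is real, the integral formula gives
\[
[e^{-iL\varphi}\Ind_E]\le L[\varphi]+[\Ind_\G]\le CL\quad\hbox{for }E=\G\hbox{ and }E=\T\setminus\G .
\]
Hence the functions (\ref{F}) satisfy $\|g\|_{r'}+\nu\|f\|_{r'}\le CL\nu^\sigma$. Lemma \ref{Lup}(ii) gives $R_r\le CL\nu^\sigma$.

Let us prove (iii). We use a random version of the uniqueness sets of Katznelson (1964) and Newman (1964). Take $n$ open arcs of measure $l<1$, with independent uniformly distributed centres $\zeta_1,\dots,\zeta_n$. Let $X$ be the sum of their indicators divided by $nl$. Then $x(0)=1$, and
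\[
x(t)=\frac{\sin\pi lt}{\pi lt}\cdot\frac1n\sum_{i=1}^n\zeta_i^{-t},\qquad t\ne0 .
\]
The summands are independent, bounded, and centred, so the last factor has $r$th absolute moment at most $Cn^{-r/2}$. The first factor is at most 1 in modulus, and its squares sum to at most $1/l$ by Parseval's identity. Hence the centres can be chosen so that
\[
\sum_{t\ne0}|x(t)|^r\le Cn^{-r/2}/l .
\]
Make this choice for $n_j=2^j$ and $l_j=j2^{-jr/2}$, for all $j\ge j_0$. Call the resulting sequences $x_j$, and let $\G$ be the union of all the arcs. Then $m(\G)\le\sum_jn_jl_j$, which is small for large $j_0$. For $2/r<\alpha\le1$, subadditivity gives $\sum_im(I_i)^\alpha\le\sum_jn_jl_j^\alpha<\infty$. Larger $\alpha$ follow.

The sequences $x=Sx_j/\|x_j\|_r$ belong to $\X_r(\G)$, and they converge in $\ell_r$ to the unit impulse at time 1. Let $\eta=-x\Ind_{\{t\le0\}}$. For any $\nu>0$, the pair $(x,\eta)$ is admissible when $j$ is large, and $y(0)\to1$. By (\ref{two}), $R_r(\nu)\ge1$. $\Box$

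\medskip
{\it Proof of Corollary \ref{C1}}. Take a dense sequence in $\T$, and surround its $j$th point by an open arc of measure at most $c2^{-j}$. Let $\G_1$ be the union of these arcs. Construct $\G_2$ in the same way inside $\G_L$. For small $c$, both sets have $\sigma>1-\e$. By subadditivity, their components satisfy $\sum_jm(I_j)^\alpha<\infty$ for every $\alpha>0$. Their closures are $\T$ and $\overline{\G_L}$. Statements (i) and (ii) now follow from Theorem \ref{T3}. The last statement follows from (i) and Theorem \ref{T2}(ii). $\Box$

\section{On a noise bounded in the frequency domain}
Section 6 of Dokuchaev (2012a) uses a different model of the noise. There $|U|\le1$ on $\G=\G_L$ and $|U|\le\nu<1$ outside $\G$, and the process $k*u$ is predicted in $\ell_\infty$. The classical argument for $r=2$ applies to this model.

With $F$ from (\ref{F}), we have $|FU|\le\nu^\sigma$. Hence the predictor $H=(1-F)K$ has error at most $\kappa\nu^\sigma$. Conversely, the processes with the transforms $\pm\nu we^{L\Theta}$ belong to the model, vanish for $t\le0$, and have $|(k*u)(0)|=\nu^\sigma$. Thus the best error, linear or not, lies between $\nu^\sigma$ and $\kappa\nu^\sigma$. Neither the logarithmic factors nor the failure of linear predictors can be seen in this model.

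\section{Concluding remarks}
\begin{itemize}
\item By Theorem \ref{T1}, no predictor for band-limited or high-frequency processes has error $O(\nu)$. The best exponent $\sigma(\G_L)$ tends to 0 as $\Omega\to\pi$. So the deterioration that Dokuchaev (2012a) observed for his predictor in this limit affects all predictors.
\item Predictor (\ref{pred}), with $F$ and $G$ from (\ref{F}), is the same for all $r\in[1,2)$. It uses the whole past and medians in an infinite product space. We do not claim that it can be computed efficiently.
\item The lower bounds for linear predictors require $\nu>0$, which forces the predictor to be bounded on $\ell_r$. They do not contradict the noise-free results cited above.
\item For $2<r<\infty$, we have not found the exponent of $R_r$ for every open set. Theorem \ref{T3}(iii) shows that it need not equal $\sigma(\G)$. The borderline case $\alpha=2/r$ is also left open.
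\end{itemize}

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Baratchart, L., Leblond, J., Partington, J.R. (1996). Hardy approximation to $L^\infty$ functions on subsets of the circle. {\it Constr. Approx.} {\bf 12}, 423--435.

Brenner, P., Thom\'ee, V., Wahlbin, L.B. (1975). {\it Besov Spaces and Applications to Difference Methods for Initial Value Problems}. Lecture Notes in Math. 434, Springer.

Dalalyan, A., Tsybakov, A.B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. {\it Machine Learning} {\bf 72}, 39--61.

Dokuchaev, N. (2012a). On predictors for band-limited and high-frequency time series. {\it Signal Processing} {\bf 92}, 2571--2575.

Dokuchaev, N. (2012b). Predictors for discrete time processes with energy decay on higher frequencies. {\it IEEE Trans. Signal Process.} {\bf 60}; arXiv:1112.1478.

Dokuchaev, N. (2023). Near-ideal predictors and causal filters for discrete time signals. arXiv:2302.14255.

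Doron-Arad, I., Mehalel, I., Mossel, E. (2026). Online realizable regression and applications for ReLU networks. arXiv:2602.19172.

Duren, P. (1970). {\it Theory of $H^p$ Spaces}. Academic Press.

Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. {\it J. Mach. Learn. Res.} {\bf 14}, 729--769.

Katznelson, Y. (1964). Sets of uniqueness for some classes of trigonometrical series. {\it Bull. Amer. Math. Soc.} {\bf 70}, 722--723.

Kivinen, J., Warmuth, M.K., Hassibi, B. (2006). The $p$-norm generalization of the LMS algorithm for adaptive filtering. {\it IEEE Trans. Signal Process.} {\bf 54}, 1782--1793.

Lebedev, V., Olevskii, A. (1994). Idempotents of Fourier multiplier algebra. {\it Geom. Funct. Anal.} {\bf 4}, 539--544.

Lebedev, V., Olevskii, A. (2006). $L^p$-Fourier multipliers with bounded powers. {\it Izv. Math.} {\bf 70}, 549--585.

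Lepskii, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} {\bf 35}, 454--466.

Littlestone, N., Warmuth, M.K. (1994). The weighted majority algorithm. {\it Inform. and Comput.} {\bf 108}, 212--261.

Micchelli, C.A., Rivlin, T.J. (1977). A survey of optimal recovery. In: {\it Optimal Estimation in Approximation Theory}, Plenum, 1--54.

Newman, D.J. (1964). The closure of translates in $l^p$. {\it Amer. J. Math.} {\bf 86}, 651--667.

Rudin, W. (1959). Some theorems on Fourier coefficients. {\it Proc. Amer. Math. Soc.} {\bf 10}, 855--859.

Shamma, J.S., Dahleh, M.A. (1991). Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization. {\it IEEE Trans. Automat. Control} {\bf 36}, 838--847.

Stein, E.M. (1993). {\it Harmonic Analysis}. Princeton University Press.

Szehr, O., Zarouf, R. (2021). Explicit counterexamples to Sch\"affer's conjecture. {\it J. Math. Pures Appl.} {\bf 146}, 1--30.

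\endgroup
\end{document}
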